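# Faithful De-Correlation for High-Dimensional Variable Selection with Survival Outcomes

Claude

*Autonomous unpublished manuscript*

## Summary

*Background.* The correlation-adjusted regression survival (CARS) score ranks markers by their correlations with log survival time after de-correlation. Marginal correlations always rank a sole influential marker first. We ask whether de-correlation can preserve this property.

*Methods.* We call a de-correlation faithful if it does so. We compare the de-correlation behind CARS, which maximizes the sum of the correlations between original and transformed markers, with the one that maximizes their product.

*Results.* Among $d$ markers with pairwise correlations at most $\mu$ in absolute value, the worst CARS rank of a sole influential marker has exact order $1+\mu\sqrt d+\mu^3d$. Without a bound on the correlations it equals $d-1$. The product rule is always faithful, and it is the only faithful rule that shares two basic properties of CARS. Its loss in mean correlation is at most a factor $d^{1/6}$, and no faithful rule improves this order. We also prove ranking guarantees for several influential markers under latent factors, and for censored samples with $d\gg n$.

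*Conclusions.* CARS scores can misrank markers even with unlimited data and small correlations. A reweighting without tuning parameters restores the first rank of a sole influential marker and keeps the decomposition of explained variance.

**Key words:** CAR score; Inverse probability weighting; Marker ranking; Survival modeling; Whitening.

## 1. Introduction

Molecular studies of cancer survival measure thousands of markers, of which only a few can be followed up. Screening scores decide which markers these are. A modest requirement for such a score is that, when survival depends on exactly one marker, an infinitely large study should put that marker first.

Screening by marginal correlation (Fan and Lv, 2008) meets this requirement, but it can be misled when several correlated markers act together. Zuber and Strimmer (2011) therefore introduced CAR scores, which correlate the outcome with de-correlated markers. Welchowski, Zuber and Schmid (2018) extended them to right-censored outcomes and proved that the resulting CARS estimator is consistent for a fixed number of markers. Chang and Chen (2025) gave a version without shrinkage for singular correlation matrices. In these papers the quality of the ranking is assessed by simulations and applications. The de-correlation itself is justified by closeness to the original variables (Kessy, Lewin and Strimmer, 2018; see also Garthwaite and others, 2012). To our knowledge, it has not been asked where a sole influential marker ends up, or which de-correlations keep it first.

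Our answer draws on three other fields. The matrix scaling behind the product rule is due to Ball (1991, Lemmas 4 and 5), who used it to solve the plank problem. In brain imaging, Pascual-Marqui (2007) obtains exact localization of a single source by a similar reweighting, with an inverse in place of our inverse square root; those scores do not decompose the explained variance. Finally, the results have analogues in fair division, where maximizing a product of utilities removes envy (Eisenberg and Gale, 1959; Varian, 1974) and a converse holds for a continuum of tastes (Varian, 1976).

The purpose of this paper is to determine the worst-case behavior of the CARS ranking and to show that it has a unique remedy. Section 2 defines the scores at the population and sample levels. Section 3 contains the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methods

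### 2.1 Population level

Let $X=(X_1,\dots,X_d)^\top$ be standardized markers with correlation matrix $P$. Assume that $Y=\log T$ follows the log-normal accelerated failure time model, and let $b$ be the vector of standardized regression coefficients. Marker $j$ is *influential* if $b_j\neq0$.

A *de-correlation* of $P$ is a $d\times d$ matrix $A$ with $A^\top A=P$. Its scores are $Ab$. For nonsingular $P$, the vector $\tilde X=A^{-\top}X$ has uncorrelated components, and
$$A_{kj}=\operatorname{cor}(\tilde X_k,X_j),\qquad (Ab)_k=\operatorname{cor}(\tilde X_k,Y).$$
The squared scores sum to the proportion of explained variance $b^\top Pb$. We allow singular $P$, since sample correlation matrices are singular when $d\ge n$. The CARS score corresponds to $A=P^{1/2}$:
$$\theta=P^{-1/2}P_{X,Y}=P^{1/2}b .$$

*Properties of a de-correlation rule*: A rule assigns a de-correlation $A=A(P)$ to every correlation matrix of every size. We consider three properties.

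1. **Faithfulness.** $A_{jj}\ge|A_{kj}|$ for all $j,k$. Thus no marker outranks a sole influential one.
2. **Admissibility.** No de-correlation $A'$ of $P$ has $A'_{jj}\ge A_{jj}$ for all $j$ with at least one strict inequality.
3. **Stability.** Fix $P$ and a finite list of standardized linear combinations of its markers. Let $P_N$ belong to the panel containing $N$ copies of each marker and one copy of each item on the list. Then $\sqrt N\,A(P_N)_{kj}\to A(P)_{kj}$ as $N\to\infty$, where $j,k\le d$ index the first copies.

Stability says that a copy receives its share of the squared score, and that a vanishing fraction of redundant markers has a vanishing effect. The first two properties also make sense for a single matrix $A$.

*Definition of the product score*: For positive weights $w$, put $W=\operatorname{diag}(w)$ and
$$S_w=(WPW)^{1/2},\qquad A_w=S_wW^{-1},\qquad h_j(w)=(S_w)_{jj}.$$
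Every $A_w$ is a de-correlation, and equal weights give CARS.

**Lemma 1.** *(a) Let $P$ be positive semidefinite with positive diagonal. There is a unique $w^*$ with $h_j(w^*)=1$ for all $j$. The update $w_j\leftarrow w_j/\sqrt{h_j(w)}$ at least halves $\|\log w-\log w^*\|_\infty$, and*
$$\|\log w-\log w^*\|_\infty\le\|\log h(w)\|_\infty .\tag{1}$$
*(b) Let $P$ be a correlation matrix and $A^*=A_{w^*}$. Then $A^*_{jj}=1/w_j^*\in[d^{-1/2},1]$, and every de-correlation $A$ satisfies*
$$\sum_j (A_{jj}/A^*_{jj})^2\le d.\tag{2}$$

Existence of $w^*$ and inequality (2) are Ball's. By (2) and the inequality of arithmetic and geometric means, $A^*$ maximizes $\prod_jA_{jj}$. We call $P\mapsto A^*$ the *product rule* and $\theta^*=A^*b$ the *product score*, and write $S^*=S_{w^*}$.

### 2.2 Sample level

We observe $\tilde T_i=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$ for $i=1,\dots,n$. Let $\Xi$ be the $n\times d$ marker matrix with centered columns of unit length, so that the sample correlation matrix is $R=\Xi^\top\Xi$.

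*Inverse-probability-of-censoring weights*: Let $\hat G$ be the Kaplan–Meier estimator of the censoring survivor function $G$. Following Welchowski and others (2018), put
$$\omega_i=\frac{\Delta_i}{\hat G(\tilde T_i)},\qquad \bar Y=\frac1n\sum_i\omega_i\log\tilde T_i,\qquad V_i=\omega_i(\log\tilde T_i-\bar Y),$$
with $\omega_i=0$ for censored observations. Their estimator $R_{X,Y}$ of the marginal correlations is a positive multiple of $\Xi^\top V$.

*Estimation of the product score*: We compute $W^*$ and $S^*$ from $R$ and set
$$\hat\theta^*=(S^*)^{+}W^*R_{X,Y},$$
where $+$ denotes the pseudoinverse. No shrinkage is used.

*Computation*: Starting from equal weights, $t$ updates determine $\log w^*$ to within $2^{-t-1}\log d$, whatever the condition number of $R$. For $d\ge n$ each update takes $O(n^2d)$ operations, the order of one CARS computation.

## 3. Results

### 3.1 Scenario with bounded pairwise correlations

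Suppose that only marker 1 is influential. For $0<\mu\le1$ and $\rho\ge1$, let $\mathcal M(d,\mu,\rho)$ be the largest possible number of markers $k\ne1$ with $|\theta_k|\ge\rho|\theta_1|$. The maximum is taken over nonsingular correlation matrices with $|P_{jk}|\le\mu$ for $j\neq k$.

**Theorem 1.** *Let $d\ge3$ and $x=\mu\sqrt d/\rho^2$. There is an absolute constant $c_0>0$ such that*
$$\lfloor c_0(x+\mu x^2)\rfloor\le\mathcal M(d,\mu,\rho)\le x+\mu x^2 .$$
*The lower bound holds even if we count only markers that are uncorrelated with both $X_1$ and $Y$. Moreover, $\mathcal M(d,1,1)=d-2$.*

With $\rho=1$, the worst rank has order $1+\mu\sqrt d+\mu^3d$. CARS is faithful when $\mu\le1/(2\sqrt d)$. For any fixed $\mu>0$ and large $d$, however, a fixed fraction of the panel can outrank the influential marker. If the markers are Gaussian, that whole fraction can be independent of survival. When $\mu^2d$ is large, the ratio of a non-influential score to the influential one can reach the order $(\mu^2d)^{1/4}$, and no more. These are population statements, so a consistent estimator reproduces the misranking as $n\to\infty$.

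### 3.2 Scenario with smoothly varying markers

The matrices behind Theorem 1 are specially constructed. In panels sampled from a smooth curve, such as idealized spectra, misranking is typical and is not removed by shrinkage.

Let $\xi(t)$, $t\in[0,1]$, be a real-analytic curve of unit vectors spanning $\mathbb R^r$. Put $\Gamma=\int_0^1\xi(t)\xi(t)^\top dt$ and $P_{jk}=\xi(j/d)^\top\xi(k/d)$.

**Proposition 2.** *Suppose that $\xi(t)^\top\Gamma^{-1/2}\xi(t)$ is not constant. Fix $\lambda\in[0,1)$ and rank markers by the absolute entries of $\{\lambda I+(1-\lambda)P\}^{-1/2}Pb$, read as $P^{1/2}b$ for $\lambda=0$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $d$, at least $(1-\varepsilon)d$ markers are each outranked by at least $cd$ others when they are the sole influential marker.*

An example is $P_{jk}=\cos\{(j-k)/d\}$.

### 3.3 Characterization of the product rule

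**Theorem 3.** *The CARS rule is admissible and stable. The product rule is faithful, admissible and stable, and no other rule has all three properties. Furthermore, $A^*_{jj}>|A^*_{kj}|$ whenever $|P_{jk}|<1$.*

The theorem makes no assumption on the form of a competing rule, and it determines the rule on every correlation matrix. The proof first shows that on a dense panel an admissible faithful de-correlation has the form $A_w$. Faithfulness then forces $\log h_j$ to vary only quadratically in the distance between neighboring markers, so $h$ is nearly constant. Stability transfers this conclusion to arbitrary panels.

### 3.4 Cost of faithfulness

Let $\bar c(A)=d^{-1}\sum_jA_{jj}$ be the mean correlation between the markers and their de-correlated versions. This is the criterion that CARS maximizes.

**Theorem 4.** *For every correlation matrix,*
$$\bar c(A^*)\ge\bar c(P^{1/2})^{3/2}\qquad\text{and}\qquad \bar c(A^*)\ge d^{-1/6}\,\bar c(P^{1/2}).$$
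*For each $d=2q^6+q^4$, $q\in\mathbb N$, there is a nonsingular $P$ for which every faithful de-correlation has $\bar c(A)\le6d^{-1/6}\,\bar c(P^{1/2})$.*

For instance, when CARS attains a mean correlation of $0.9$, the product rule attains at least $0.85$.

### 3.5 Scenario with latent factors and several influential markers

Marginal correlations also rank a sole influential marker first. We now give a setting in which the product score succeeds while both competitors can fail. Fix $K_0\geq1$ and assume
$$P=B+LL^\top,\qquad B\succeq I/K_0,\qquad L^\top L\succeq (d/K_0)I,$$
where $B$ is block diagonal with blocks of size at most $K_0$. The loadings $L$ may represent batch effects or ancestry, and the blocks local dependence. Neither needs to be known.

**Theorem 5.** *There is $c=c(K_0)>0$ with the following property. Suppose that each block contains at most one influential marker and that $\|b\|_1\le c\sqrt d\,\min_{b_j\ne0}|b_j|$. Then each influential marker has a larger absolute product score than every other marker in its block, and than every marker in a block without influential markers.*

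The proof also shows that $\theta=B^{1/2}b+O(\|b\|_1/\sqrt d)$ entrywise. Consider identical blocks of two markers with
$$B_{\rm block}=\begin{pmatrix}0.13&0.30\\0.30&0.73\end{pmatrix}=\begin{pmatrix}0.2&0.3\\0.3&0.8\end{pmatrix}^2,$$
and one factor with loadings $\sqrt{0.87}$ and $\sqrt{0.27}$. If only the first marker of one pair is influential, the CARS score of its partner is asymptotically $1.5$ times its own.

For marginal screening, take $P=\frac14I+\frac34\mathbf 1\mathbf 1^\top$ and $b\propto(2,-1,0,\dots,0)$. Then $Pb\propto(5,2,3,\dots,3)$, so an influential marker comes last. Theorem 5 covers both examples for large $d$.

### 3.6 Scenario with censoring and many markers

Treat $\Xi$ as fixed, and let the vector of log survival times be
$$Y=\beta_0\mathbf 1+\sqrt n\,\Xi\gamma+\sigma\epsilon,\qquad\epsilon\sim N(0,I_n),\quad\sigma>0.$$
Assume that the censoring times are i.i.d. and independent of $Y$, and that $G$ is continuous with $G(0)=1$. As in Welchowski and others (2018), assume $G\ge\nu>0$. Put $\tau=\sigma+\max_i|EY_i|$. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $S^*$. It never exceeds the corresponding ratio for $R$ (Appendix A.7).

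**Theorem 6.** *For $\delta\in(0,1)$ there is $K=K(\nu,\delta)$ such that the following holds for all $n,d\ge2$. Let $j$ be the only influential marker and $r_j=\max_{k\ne j}|R_{jk}|$. If*
$$n\gamma_j^2(1-r_j^2)\ge K\kappa\tau^2\log(nd),$$
*then $|\hat\theta^*_j|>\max_{k\ne j}|\hat\theta^*_k|$ with probability at least $1-\delta$.*

The result accounts for the estimation of $G$. The quantity on the left is the natural measure of signal. Even without censoring, the model in which only marker $k$ acts, with coefficient $\gamma_jR_{jk}$, lies at Kullback–Leibler divergence $n\gamma_j^2(1-R_{jk}^2)/(2\sigma^2)$ from the truth.

## 4. Summary and discussion

We determined, up to a constant factor, how far CARS can demote a sole influential marker. Replacing the sum of correlations by their product prevents this demotion. Among admissible and stable rules it is the only way to do so, and its cost in mean correlation is of the smallest possible order.

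The results have limits. The failure of CARS requires collinearity: since $(P^{1/2})_{11}^2\ge\lambda_{\min}(P)$, the rank is at most $1/\lambda_{\min}(P)$. Theorem 1 shows that small pairwise correlations do not exclude such collinearity. If the variance decomposition is not needed, dividing $\theta_k$ by $\{(P^{1/2})_{kk}\}^{1/2}$ already restores the first rank; this is a member of the family of Pascual-Marqui (2007). With several influential markers some structure is unavoidable, because in a panel of rank two any two non-parallel markers can represent any linear predictor.

We have not carried out simulations or data analyses, and we do not claim that the product score is better on average. Such comparisons, and censoring with bounded follow-up, are left for future work.

## Appendix A. Proofs

The proofs follow the order of the statements. The letter $K$ denotes a constant that may change from line to line.

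Write $P=\Xi^\top\Xi$, where the columns $\xi_k$ of $\Xi$ span $\mathbb R^r$. Every de-correlation has the form $A=Z^\top\Xi$ with $ZZ^\top=I_r$. Thus $A_{kj}=z_k^\top\xi_j$, where $z_k$ is the $k$th column of $Z$. Put $H_w=(\sum_kw_k^2\xi_k\xi_k^\top)^{-1/2}$. Squaring shows that $S_w=W\Xi^\top H_w\Xi W$. For $A_w$ we therefore have
$$z_k=w_kH_w\xi_k,\qquad h_k(w)=w_k^2\,\xi_k^\top H_w\xi_k.\tag{3}$$

### A.1 Proof of Lemma 1

The contraction argument follows the one for Lewis weights in Cohen and Peng (2015). By (3), the update is $\Phi(w)_j=(\xi_j^\top H_w\xi_j)^{-1/2}$. Since the square root is operator monotone,
$$\|\log w-\log w'\|_\infty\le s\quad\Longrightarrow\quad e^{-s}H_w\preceq H_{w'}\preceq e^{s}H_w.\tag{4}$$
Hence $\Phi$ is a contraction with factor $1/2$ in this metric, and it has a unique fixed point $w^*$. The distance from $w$ to $w^*$ is at most twice the distance from $w$ to $\Phi(w)$, which is (1).

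For (b), $S^*$ is a correlation matrix, so $w_j^{*2}=\sum_k(S^*_{kj})^2\in[1,d]$. Write $A=OA^*$ with $O$ orthogonal. By the Cauchy–Schwarz inequality,
$$(A_{jj}/A^*_{jj})^2=(OS^*)_{jj}^2\le(OS^*O^\top)_{jj}.$$
The right side sums to $d$. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Put $S=P^{1/2}$ and $a=S_{11}$. The scores are proportional to the first column $s$ of $S$. Hölder's inequality for the spectral measure of $S$ at $e_1$ gives $1=(S^2)_{11}\le a^{2/3}\{(S^4)_{11}\}^{1/3}$. Hence
$$a^{-2}\le(P^2)_{11}\le1+\mu^2d.\tag{5}$$
Suppose that $m$ other markers have $|s_k|\ge\rho a$, and let $J$ consist of these and marker 1. Taking a Schur complement gives $S_{JJ}\succeq s_Js_J^\top/a$, so $\|S_{JJ}\|\ge a(1+m\rho^2)$. Also $S_{JJ}^2\preceq P_{JJ}$ and $\|P_{JJ}\|\le1+m\mu$. With (5),
$$(1+m\rho^2)^2\le(1+m\mu)(1+\mu^2d).$$
Since $1+m\mu\le1+2m\rho^2$, this yields $m^2\le x^2+m\mu x^2$. Therefore $m\le x+\mu x^2$.

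*Lower bound.* Take $c_0=10^{-7}$ and $m=\lfloor c_0(x+\mu x^2)\rfloor$. We may assume $m\ge1$, so $x\ge3000$. As $x\le\sqrt d$, we have $N:=d-1-m\ge d/2$. Define
$$a=\frac5{\mu\sqrt N},\qquad\alpha=\rho^2a\le\frac8x,\qquad\eta=2\rho a\sqrt m,\qquad\ell=1+\frac{(m-1)\mu}2 .$$
We have $m\le2c_0\max(x,\mu x^2)$ and $\max(1,m\mu/2)\le\ell\le m$. Thus $\alpha^2m\le128c_0$ and $\alpha^2m^2/\ell\le256c_0$, and
$$\max\big(a,\ \eta,\ \alpha\sqrt\ell,\ \alpha m/\sqrt\ell\big)\le0.01.\tag{6}$$
Put $\zeta=(1-a^2-\eta^2)^{1/2}$ and $q=4/a$. For $p\in[0.99\sqrt\ell,\sqrt\ell]$ put $t=\eta(a+p)/\zeta$, so that $t\le2\eta p$. By (6) and continuity, $p$ can be chosen in this interval with $\eta^2+p^2+t^2=\ell$. Let
$$D=\begin{pmatrix}a&\eta&\zeta\\ \eta&p&-t\\ \zeta&-t&q\end{pmatrix}.$$
The ratios $\eta^2/(ap)=4\alpha m/p$, $\zeta^2/(aq)$ and $t^2/(pq)\le\eta^2ap$ are all below $1/4$. After scaling to unit diagonal, $D$ is strictly diagonally dominant, so it is positive definite. By construction and (6), $E=D^2$ satisfies
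$$E_{11}=1,\quad E_{12}=0,\quad E_{22}=\ell,\quad|E_{13}|\le\frac5a,\quad|E_{23}|\le\frac{10\eta p}a,\quad1\le E_{33}\le\frac{17}{a^2}.$$

Split markers $2,\dots,d$ into groups of sizes $m$ and $N$, with normalized indicator vectors $u$ and $v$. Put $\pi_1=\mu/2$ and $\pi_2=(E_{33}-1)/(N-1)$, so that $0\le\pi_2\le17\mu^2/25$. Let $S$ act as $D$ on the orthonormal triple $(e_1,u,v)$. Let it act as multiplication by $\sqrt{1-\pi_i}$ on the vectors of sum zero supported in group $i$.

Then $S$ is positive definite, and $P=S^2$ has unit diagonal and correlation $\pi_i$ within group $i$. For $k$ in the first group and $l$ in the second,
$$P_{1k}=0,\qquad|P_{1l}|=\frac{|E_{13}|}{\sqrt N}\le\mu,\qquad|P_{kl}|=\frac{|E_{23}|}{\sqrt{mN}}\le4\rho ap\mu\le\mu .$$
Finally, $S_{k1}=\eta/\sqrt m=2\rho S_{11}$ for all $m$ markers of the first group.

*Unrestricted correlations.* For nonsingular $P$ we have $(P^2)_{11}<d$, so $S_{11}^2>1/d$ by (5). The first column of $S$ has unit length, so some entry is smaller than $S_{11}$ in absolute value. Hence $\mathcal M(d,1,1)\le d-2$.

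Conversely, let $y=(1,2,\dots,2,3-2d)$, whose entries sum to zero. For small $\varepsilon>0$ take $\xi_k=(\cos\phi_k,\sin\phi_k)^\top$ with $\phi_k=\frac12\arcsin(2\varepsilon y_k)$. Then $\sum_k\xi_k\xi_k^\top$ is diagonal, and (3) gives
$$S_{k1}=d^{-1/2}+\varepsilon y_k/\|y\|+O(\varepsilon^2).$$
Markers $2,\dots,d-1$ strictly outrank marker 1. This persists for the nonsingular matrix $(1-\varepsilon')P+\varepsilon'I$ when $\varepsilon'$ is small. ∎

### A.3 Proof of Proposition 2

Let $F=\sum_k\xi_k\xi_k^\top$ and $s(t',t)=\xi(t')^\top\Gamma^{-1/2}\xi(t)$. If $j$ is the influential marker, the score of marker $k$ is proportional to
$$\sqrt{(1-\lambda)d}\;\xi_k^\top\{\lambda I+(1-\lambda)F\}^{-1/2}\xi_j=s(k/d,j/d)+o(1).$$
The error is uniform in $j$ and $k$, because $F/d\to\Gamma$.

By symmetry, $\partial_1s(t,t)=\frac12\frac{d}{dt}s(t,t)$. This analytic function has finitely many zeros. Remove open intervals of total length $\varepsilon/2$ around them and around $0$ and $1$. On the remaining set, $|\partial_1s(t,t)|\ge2g$ for some $g>0$. By uniform continuity there is $\eta>0$ such that, for each remaining $t$, we have $s(t',t)\ge s(t,t)+g\eta$ for all $t'$ on one side of $t$ with $\eta\le|t'-t|\le2\eta$. Since $s(t,t)>0$, the claim follows with $c=\eta/2$. ∎

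### A.4 Proof of Theorem 3

*The properties hold.* CARS is admissible because $\operatorname{tr}(OP^{1/2})\le\operatorname{tr}P^{1/2}$ for orthogonal $O$. The product rule is admissible because it maximizes the product of the diagonal entries. It is faithful because $A^*_{kj}/A^*_{jj}=S^*_{kj}\in[-1,1]$. If $|S^*_{kj}|=1$, then columns $j$ and $k$ of $S^*$ agree up to sign, and so $|P_{jk}|=1$.

In the panel $P_N$, the CARS vector of a copy of marker $k$ is $(NF+O(1))^{-1/2}\xi_k$, where $F=\sum_{j\le d}\xi_j\xi_j^\top$. This proves stability of CARS.

For the product rule, let $H^*=H_{w^*}$ belong to the original panel. Give each marker $\xi$ of the enlarged panel the weight $\{N/(\xi^\top H^*\xi)\}^{1/2}$. Then $NH_w=H^*+O(1/N)$, and all $h_k(w)=1+O(1/N)$. By (1), (3) and (4), the product vector of a copy of marker $k$ is $N^{-1/2}\{z_k^*+O(1/N)\}$. This proves stability.

Uniqueness rests on the following lemma.

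**Lemma 2.** *Let $r\ge2$ and $K_0\ge1$. There are $K$ and $\varepsilon_0>0$, depending only on $r$ and $K_0$, with the following property. Suppose that $\sum_k\xi_k\xi_k^\top\succeq(d/K_0)I$, and that every unit vector of $\mathbb R^r$ is within $\varepsilon\le\varepsilon_0$ of some $\xi_k$. Then every admissible faithful de-correlation satisfies $\max_k\|z_k-z_k^*\|\le K\varepsilon/\sqrt d$.*

*Proof. Step 1: size of the vectors $z_k$.* The columns of $A$ have unit length, so faithfulness gives $A_{kk}\ge d^{-1/2}$. It also gives
$$\frac d{K_0}\|z_k\|^2\le\sum_jA_{kj}^2\le\sum_jA_{jj}^2\le\sum_j\|z_j\|^2=r.$$
With $g=(rK_0)^{-1/2}$ we obtain
$$z_k^\top\xi_k\ge d^{-1/2}\ge g\|z_k\|.\tag{7}$$
Take $\varepsilon_0\le g/12$. Call $j$ and $k$ neighbors if $\|\xi_j-\xi_k\|\le3\varepsilon$. By (7), neighbors have $A_{kj}>0$. By following a great circle, any two markers can be joined by a chain of at most $4/\varepsilon$ steps between neighbors.

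*Step 2: $A=A_w$ for some $w$.* No skew-symmetric $\Omega$ makes all diagonal entries of $\Omega A$ positive, since otherwise $e^{s\Omega}A$ would contradict admissibility for small $s>0$. By separation, there is a nonzero $w\ge0$ with $\operatorname{tr}(\Omega AW)=0$ for all such $\Omega$. Thus $S=AW$ is symmetric, that is, $A_{kj}w_j=A_{jk}w_k$. Positivity of a weight passes from neighbor to neighbor, so all weights are positive.

Now $S^2=WPW$, so $S_w-S\succeq0$. If this difference had a positive diagonal entry, $A_w$ would contradict the admissibility of $A$. Hence $S=S_w$ and $A=A_w$.

*Step 3: $H=H_w$ is well conditioned.* Let $e$ and $f$ be orthonormal eigenvectors for its smallest and largest eigenvalues, $\lambda_-$ and $\lambda_+$. Put $s=g/6$, and choose a marker $\xi$ within $\varepsilon$ of $\sqrt{1-s^2}\,e+sf$. Then $\|\xi-e\|\le2s$ and $\|H\xi\|\ge\lambda_+s/2$. By (3) and (7),
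$$6s\|H\xi\|\le\xi^\top H\xi\le\lambda_-+2s\|H\xi\|.$$
Therefore $\lambda_-\ge2s^2\lambda_+$.

*Step 4: $h$ is nearly constant.* For neighbors $j$ and $k$, Step 3 shows that the sine of the angle between $H^{1/2}\xi_j$ and $H^{1/2}\xi_k$ is at most $K\varepsilon$. Together with faithfulness, this gives
$$h_jh_k(1-K^2\varepsilon^2)\le S_{kj}^2\le\min(h_j,h_k)^2 .$$
For small $\varepsilon_0$ it follows that $|\log h_j-\log h_k|\le K\varepsilon^2$. Summing along chains shows that $\log h$ varies by at most $K\varepsilon$ over the whole panel.

Multiplying $w$ by a constant multiplies $h$ by the same constant and leaves $A_w$ unchanged. We may thus assume $\|\log h\|_\infty\le K\varepsilon$. By (1), (3), (4) and Step 3, $\|z_k-z_k^*\|\le K\varepsilon\|z_k\|$. Now apply (7). ∎

*Uniqueness.* Consider a rule with all three properties, and fix $P$. If $r=1$, faithfulness alone forces $z_k=\xi_k/\sqrt d$. If $r\ge2$, take a finite $\varepsilon$-net of the unit sphere as the list in the definition of stability. For large $N$, the panel $P_N$ has between $Nd$ and $2Nd$ markers. Lemma 2 applies to it with $K_0=2d/\lambda_{\min}(F)$, which does not depend on $\varepsilon$. Hence
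$$\sqrt N\,|A(P_N)_{kj}-A^*(P_N)_{kj}|\le K\varepsilon .$$
Both rules are stable. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $A(P)=A^*(P)$. ∎

### A.5 Proof of Theorem 4

Let $c_j=(P^{1/2})_{jj}\le1$ and $c_j^*=A^*_{jj}$. Hölder's inequality and (2) give
$$\sum_jc_j\le\sum_j(c_j/c_j^*)^{2/3}(c_j^*)^{2/3}\le d^{1/3}\Big(\sum_jc_j^*\Big)^{2/3}.$$
This is the first bound. The second follows from it because $\bar c(A^*)\ge d^{-1/2}$.

For sharpness, take orthonormal vectors $u_0,u_1,\dots,u_{q^4}$ and put $s=(1+q^{-4})^{-1/2}$. For each $i\ge1$, the panel contains the marker $u_i$ once and the pair $s(u_0\pm q^{-2}u_i)$ exactly $q^2$ times. Since $\sum_k\xi_k\xi_k^\top\succeq I$, we have $\operatorname{tr}P^{1/2}\ge q^4$.

Let $J$ index the paired markers. The matrix $\Xi_J$ has the singular value $s\sqrt2\,q^3$ once and the singular value $s\sqrt2/q$ with multiplicity $q^4$. Since $\|Z\|=1$, every de-correlation satisfies
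$$\sum_{k\in J}A_{kk}\le2\sqrt2\,sq^3.$$
Suppose that $A$ is faithful, and let $k,k'$ be a pair belonging to $u_i$. Then
$$A_{kk}+A_{k'k'}\ge|z_i^\top(\xi_k-\xi_{k'})|=2sq^{-2}A_{ii}.$$
Summing over all pairs gives $\sum_{i\notin J}A_{ii}\le\sqrt2\,q^3$. As $d\le3q^6$,
$$\operatorname{tr}A/\operatorname{tr}P^{1/2}\le3\sqrt2/q<5.1\,d^{-1/6}.$$
De-correlations are bounded, and limits of faithful ones are faithful. The bound with constant 6 therefore holds for $(1-\varepsilon)P+\varepsilon I$ when $\varepsilon$ is small. ∎

### A.6 Proof of Theorem 5

Constants here depend only on $K_0$. The hypothesis implies $d\ge c^{-2}$, so we may assume that $d$ is large.

Let $w$ have entries in $[1/2,2K_0]$, and put $\tilde L=WL$ and $\Psi_t=(WBW+t^2I)^{-1}$. The formula $M^{1/2}=\frac2\pi\int_0^\infty\{I-t^2(M+t^2I)^{-1}\}dt$ and the Woodbury identity give
$$E_w:=S_w-(WBW)^{1/2}=\frac2\pi\int_0^\infty t^2\,\Psi_t\tilde L(I+\tilde L^\top\Psi_t\tilde L)^{-1}\tilde L^\top\Psi_t\,dt .$$
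The matrix $\Psi_t$ is block diagonal, and the rows of $L$ have length at most one. Hence $\|e_j^\top\Psi_t\tilde L\|\le K/(1+t^2)$. Moreover, $\tilde L^\top\Psi_t\tilde L\succeq d\,I/\{K(1+t^2)\}$. It follows that
$$|(E_w)_{jk}|\le K\int_0^\infty\frac{dt}{t^2+d/K}=O(d^{-1/2}).\tag{8}$$
Equal weights give the expansion of the CARS score quoted in Section 3.5.

Apply Lemma 1(a) to $B$, obtaining weights $w^0$ and a block diagonal correlation matrix $S^0=(W^0BW^0)^{1/2}$. The identity $(w_j^0)^2B_{jj}=\sum_k(S^0_{kj})^2$ shows that $1\le w^0_j\le K_0$. Thus $S^0\succeq K_0^{-1/2}I$, and $|S^0_{kj}|\le1-K_0^{-1/2}$ for $k\ne j$.

For the matrix $P$, (8) gives $h_j(w^0)=1+O(d^{-1/2})$. By (1), $w_j^*=w_j^0\{1+O(d^{-1/2})\}$. The matrix square root is Lipschitz on matrices with eigenvalues bounded away from zero. Applying (8) at $w^*$ therefore gives, entrywise,
$$\theta^*=S^0(W^0)^{-1}b+O(\|b\|_1/\sqrt d).$$
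The leading term vanishes on blocks without influential markers. On the block of an influential marker $j$ it equals $S^0_{kj}b_j/w_j^0$. In absolute value, marker $j$ thus exceeds each competitor by at least $K_0^{-3/2}|b_j|$. For small $c$ this is more than twice the error. ∎

### A.7 Proof of Theorem 6

*Spectrum of $S^*$.* Let $\lambda_-$ and $\lambda_+$ be its extreme nonzero eigenvalues. Taking diagonals in $\lambda_-S^*\preceq(S^*)^2\preceq\lambda_+S^*$ gives $\lambda_-\le w_k^{*2}\le\lambda_+$. The nonzero eigenvalues of $(S^*)^2$ are those of $\Xi W^{*2}\Xi^\top$. Hence $\lambda_+^2\le\lambda_+\lambda_+(R)$ and $\lambda_-^2\ge\lambda_-\lambda_-(R)$, where $\lambda_\pm(R)$ are the extreme nonzero eigenvalues of $R$. This proves the bound on $\kappa$ stated before the theorem.

*Signal.* We work in the column space of $\Xi$, which is orthogonal to $\mathbf 1$. There $Z^{*\top}=(S^*)^+W^*\Xi^\top$, so $\hat\theta^*$ is a positive multiple of $Z^{*\top}V$. The matrix $Z^{*\top}Z^*$ is the projection onto the range of $S^*$.

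For $k\ne j$ and $s=\pm1$, put
$$g=e_j-se_k,\qquad y=z_j^*-sz_k^*,\qquad \chi=g^\top S^*g=2(1-sS^*_{jk}).$$
Then $y^\top\xi_j=\chi/(2w_j^*)$ and $\|y\|^2\le\chi/\lambda_-$. Also,
$$\lambda_+\chi\ge\|S^*g\|^2=\|w_j^*\xi_j-sw_k^*\xi_k\|^2\ge w_j^{*2}(1-r_j^2).$$
The $2(d-1)$ deterministic unit vectors $u=y/\|y\|$ therefore satisfy
$$u^\top\xi_j\ge\sqrt{(1-r_j^2)/(4\kappa)}.\tag{9}$$

*Kaplan–Meier weights.* Let $\omega_i^0=\Delta_i/G(T_i)$. We claim that
$$E\|\omega-\omega^0\|^2\le K(\nu).\tag{10}$$
Condition on all survival times. Fix $i$, and condition also on $C_i>T_i$. For $t\le T_i$ define
$$\Lambda=-\log G,\qquad U=G/\hat G,\qquad n_t=\#\{l:T_l\ge t\},\qquad Q(t)=\#\{l\ne i:\tilde T_l\ge t\}.$$
Censorings occur with intensity $Q\,d\Lambda$, and each multiplies $U$ by $1+1/Q$. Between censorings $dU=-U\,d\Lambda$. The process $U$ is bounded by $n$, and the drift of $f(U)$ with respect to $d\Lambda$ is
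$$Q\{f(U+U/Q)-f(U)\}-Uf'(U),$$
where the first term is zero if $Q=0$.

For $f(U)=U^4$ the drift is at most $11U^4$, so $EU^4\le\nu^{-11}$ by Gronwall's inequality. For $f(U)=(U-1)^2$ the drift equals $U^2/Q$ if $Q\ge1$ and is at most $1/2$ otherwise. In both cases it is at most $2(1+U^2)/(Q+1)$.

Since $Q(t)$ is binomial with parameters $n_t-1$ and $G(t)$, we have $E(Q+1)^{-2}\le2/(\nu n_t)^2$. The Cauchy–Schwarz inequality now gives
$$E\{U(T_i)-1\}^2\le K\int_0^{T_i}\frac{d\Lambda(t)}{n_t}.$$
These integrals sum over $i$ to $\Lambda(\max_iT_i)\le\log(1/\nu)$. As $|\omega_i-\omega_i^0|\le\Delta_i|U(T_i)-1|/\nu$, claim (10) follows.

*Noise.* For $u\perp\mathbf 1$, with $\circ$ denoting the entrywise product,
$$u^\top(V-\sqrt n\,\gamma_j\xi_j)=u^\top(\omega^0\circ Y-EY)-\bar Y\,u^\top(\omega^0-\mathbf 1)+u^\top\{(\omega-\omega^0)\circ(Y-\bar Y\mathbf 1)\}.$$
The vectors $\omega^0\circ Y-EY$ and $\omega^0-\mathbf 1$ each have independent centered entries, with sub-Gaussian norms at most $K\tau$ and $K$, respectively. By union bounds, (10) and Markov's inequality, the following hold together with probability at least $1-\delta$:

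- For all vectors $u$ in (9), the inner products of $u$ with these two vectors are at most $K\tau\sqrt{\log d}$ and $K\sqrt{\log d}$ in absolute value.
- $\|\omega-\omega^0\|\le K$, $\ \|Y\|\le K\tau\sqrt n$, and $\max_i|Y_i|\le K\tau\sqrt{\log n}$.

On this event $|\bar Y|\le\|\omega\|\|Y\|/n\le K\tau$. The displayed error is then at most $K\tau\sqrt{\log(nd)}$ in absolute value.

*Combination.* By (9) and the hypothesis, with a sufficiently large constant, the signal exceeds this error for every $u$. Hence $\operatorname{sign}(\gamma_j)(z_j^*\pm z_k^*)^\top V>0$ for all $k\ne j$ and both signs. This gives $|\hat\theta_j^*|>|\hat\theta^*_k|$. ∎
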